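# On metastability exponents of stochastic imitation dynamics in nearly symmetric networks without bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long stochastic imitation dynamics for potential population games remain near an evolutionarily stable state. The interaction network may be sparse. It must be nearly symmetric and free of bottlenecks, in a sense that includes regular expanders, tori of dimension at least two, and Erdős–Rényi graphs of super-polylogarithmic degree. The potential must have finitely many critical points and satisfy a Łojasiewicz inequality. For the Fermi rule and any number of actions, we compute the exponential rates of hitting and occupation times inside each potential well, and show that they do not depend on the network. For strictly concave potentials we also determine, up to ties, the order in which actions disappear and the exponential rate of the absorption time. For other rules whose log-odds are comparable to reward differences, we obtain two-sided bounds. The proof combines a drift estimate with a topological degree argument on the space of configurations.

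## I. Introduction

Under imitation dynamics, players revise their actions by contacting a neighbor and possibly copying what that neighbor does [1]. A connected population of $n$ players eventually reaches unanimity, but it may first spend a very long time near a mixed equilibrium.

Zino, Como, and Fagnani [2] studied this phenomenon for potential games on the complete graph. Their main theorem asserts that absorption takes time at least $e^{C_1n}$, and that all but a fraction $e^{-C_3n}$ of the interval $[0,e^{C_2n}]$ is spent near evolutionarily stable states (ESS). The constants are not identified. The extension to other networks, supported there by simulations on an Erdős–Rényi graph and a square lattice, is left open.

Two lines of work bear on these questions. For fully mixed populations, exponential persistence and large deviations are treated in [3]–[5], and mean-field systems with finitely many classes in [6]. Explicit rates for imitation with two actions are given in [7], [8]. On networks, [9] proves convergence of deterministic imitation dynamics among undirected communities, and [10] gives concentration results for pairwise interactions on well-mixing networks. Fixation in two-action games on scale-free graphs under weak selection is analyzed in [11].

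With two actions on a regular graph, the network only changes the clock of the frequency process. This is the observation behind the isothermal theorem [12]. With three or more actions the reduction fails, because the direction in which the frequencies move depends on which actions are adjacent in the graph. To our knowledge, no exact exponent was known in that case on sparse networks.

We show that the exponents are nevertheless independent of the network for the Fermi rule [13] with intensity $\beta$. Under the assumptions on the network and the potential summarized in the abstract, a fluctuation inside a well that lowers the potential by $I$ takes time $e^{n(\beta I+o(1))}$ to occur. If the potential is strictly concave, the absorption time is $e^{n(\beta H+o(1))}$, where $H$ is the largest drop along an explicit sequence of restricted equilibria. For the replicator and arctangent rules of [2], we obtain network-independent upper and lower bounds on fluctuations and on the first loss of an action. We also show that the theorem of [2] needs a correction: stability must refer to the actions that survive the transient.

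The lower bounds on times use the potential as a Lyapunov function, as in [2], [9], together with cut estimates in the spirit of [14]. For the upper bounds we tilt the dynamics so that it descends the potential, as in Freidlin–Wentzell theory [15]. The difficulty is that the network decides where the tilted process goes. We show that it can be aimed at any target in the well at subexponential cost. The argument is inspired by Ważewski's shooting method [16] and uses the carrier lemma of combinatorial topology [17].

Section II introduces the games and Section III the dynamics. Section IV contains the main results, Section V gives examples, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Potential population games

Let $\mathcal A=\{1,\dots,m\}$ be the set of actions and $\mathcal V=\{1,\dots,n\}$ the set of players. A *configuration* is a vector $y\in\mathcal A^{\mathcal V}$. Its *type* is the vector $x$ of action frequencies, a point of the unit simplex $\mathcal X$. We write $\mathcal X_B$ for the face of types supported in $B\subseteq\mathcal A$. The *face of* $x$ is $\mathcal X_{\operatorname{supp}x}$. Vertices of $\mathcal X$ are called *pure*, and $\|\cdot\|$ is the Euclidean norm.

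The rewards $r_i:\mathcal X\to\mathbb R$ are Lipschitz and admit a continuously differentiable potential $\Phi$:
$$g_{ij}(x):=r_j(x)-r_i(x)=\partial_j\Phi(x)-\partial_i\Phi(x).\tag{1}$$
The set $\mathcal Z$ of *critical points* is the zero set of
$$D(x):=\sum_{i<j}x_ix_j\,g_{ij}(x)^2.\tag{2}$$
Thus $z\in\mathcal Z$ exactly when the gradient of $\Phi$ along the face of $z$ vanishes at $z$.

As in [2], we identify evolutionary stability with strict local maximality of the potential. The set $\mathcal S\subseteq\mathcal Z$ of *restricted ESS* consists of the points that are strict local maxima of $\Phi$ on their own face. It includes the pure types.

Let $z\in\mathcal S$ be non-pure, and put $V_z:=\Phi(z)-\Phi$. For $h>0$, let $\mathcal U_h$ be the connected component containing $z$ of the set $\{V_z<h\}$ in the face of $z$. The *depth* $\Delta(z)$ is the supremum of those $h$ for which the closure of $\mathcal U_h$ lies in the relative interior of the face and contains no other critical point. The *well* of $z$ is
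$$\mathcal U(z):=\bigcup_{h<\Delta(z)}\mathcal U_h .$$
If $\mathcal Z$ is finite, then $\Delta(z)>0$. Moreover, $V_z>0$ on $\mathcal U(z)\setminus\{z\}$, and $V_z=h$ on the boundary of $\mathcal U_h$ for $h<\Delta(z)$.

**Example 1 (Strictly concave potentials).** Congestion games with strictly decreasing rewards $r_i(x_i)$ have a strictly concave potential. For any strictly concave $\Phi$, each critical point is the unique maximizer on its face, so $\mathcal Z=\mathcal S$ is finite. Call $z'$ a *successor* of a non-pure $z\in\mathcal S$ if it maximizes $\Phi$ on the relative boundary of the face of $z$. Then $z'\in\mathcal S$ and $\Delta(z)=\Phi(z)-\Phi(z')$. The well is the part of the face where $\Phi>\Phi(z')$.

## III. Stochastic imitation dynamics

The network is a stochastic $n\times n$ matrix $W$ such that $W_{uv}>0$ implies $W_{uv},W_{vu}\ge1/n$. Choosing a uniform neighbor in an undirected graph, as in [2], gives such a matrix.

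Each player $u$ is activated by an independent Poisson clock of rate $\lambda$ and contacts $v$ with probability $W_{uv}$. If they play $i$ and $j$ respectively, then $u$ adopts $j$ with probability $f_{ij}(x)$. The functions $f_{ij}:\mathcal X\to(0,1)$ are Lipschitz. We denote the type at time $t$ by $X(t)$. In general it is not a Markov process.

Put $\bar W=(W+W^\top)/2$ and $W(S,S')=\sum_{u\in S,v\in S'}W_{uv}$, and define $\bar W(S,S')$ likewise. We measure connectivity and asymmetry by
$$\kappa:=\min_{\emptyset\ne S\subsetneq\mathcal V}\frac{n^2\,\bar W(S,S^c)}{|S|\,|S^c|},\qquad \alpha:=1+\sum_{u,v}\frac{(W_{uv}-\bar W_{uv})^2}{\bar W_{uv}},\tag{3}$$
with $0/0=0$. A balanced cut shows that $\kappa\le3n$. The Cauchy–Schwarz inequality gives
$$\big(W(S,S')-\bar W(S,S')\big)^2\le\alpha\,\bar W(S,S').\tag{4}$$

**Example 2 (Rules).** The Fermi rule is $f_{ij}=1/(1+e^{-\beta g_{ij}})$, for which $\ln(f_{ij}/f_{ji})=\beta g_{ij}$. The examples in [2] are the replicator rule $f_{ij}\propto r_j$, with positive rewards, and the rule $f_{ij}=\frac12+\frac1\pi\arctan(K_{ij}g_{ij})$ with $K_{ij}>0$.

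**Example 3 (Networks).** Every regular graph has $\alpha=1$. On complete graphs and regular expanders, $\kappa$ is of order $n$. On the torus of fixed dimension $d$, the edge-isoperimetric inequality [18] gives $\kappa\ge cn^{1-1/d}$.

Consider an Erdős–Rényi graph with $np\gg\ln n$. By Chernoff and union bounds, with probability tending to one all degrees equal $np(1+O(\sqrt{\ln n/(np)}))$, and every cut has at least $p|S||S^c|/2$ links. Then $\kappa\ge cn$ and $\alpha\le 1+C(\ln n)/p$.

## IV. Long-run analysis

The game and the rule are fixed, and $n\to\infty$. We assume the following.

- **A1.** $\mathcal Z$ is finite, and $D(x)\ge c\operatorname{dist}(x,\mathcal Z)^q$ on $\mathcal X$ for some $c>0$ and $q\ge2$.
- **A2.** There are $0<\beta_-\le\beta_+$ such that $\ln(f_{ij}/f_{ji})$ always lies between $\beta_-g_{ij}$ and $\beta_+g_{ij}$.
- **A3.** $\kappa/\alpha$ grows faster than every power of $\ln n$.

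**Remark 1.** A1 and A2 are quantitative versions of the finiteness and sign conditions in [2], and are stronger than those. Both pass to the game restricted to a face. All rules of Example 2 satisfy A2. By Example 3, A3 holds for regular expanders, for tori with $d\ge2$, and for Erdős–Rényi graphs whose mean degree outgrows every power of $\ln n$.

For real-analytic rewards with $\mathcal Z$ finite, A1 is the Łojasiewicz inequality [19, Thm. 6.4]. It also holds, with $q=4$, for every strongly concave $\Phi$. Indeed, suppose $t=D(x)^{1/4}>0$ is small, and put $B=\{i:x_i\ge t\}$. Then $x$ is within $O(t)$ of $\mathcal X_B$, and $|g_{ij}(x)|\le t$ for $i,j\in B$. By strong concavity, $x$ is within $O(t)$ of the maximizer on $\mathcal X_B$.

**Remark 2.** Our bounds coincide when $\beta_-=\beta_+$, and this goes beyond the Fermi rule. Suppose that A1 and A2 hold and that $\ln(f_{ij}/f_{ji})=\partial_j\Psi-\partial_i\Psi$ for some $\Psi$. Then the same process satisfies A1 and A2 with potential $\Psi$ and $\beta_\pm=1$. An instance is the replicator rule in a congestion game, where $\Psi(x)=\sum_i\int_0^{x_i}\ln r_i(s)\,ds$.

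Below, $c$ and $C$ denote positive constants independent of $n$ and of the configuration, and $n$ is large. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the stated initial configurations. Put
$$\rho:=(\ln n)^{-2}.$$
The process is *settled at* $z\in\mathcal S$ when its type has the same support as $z$ and lies within $\rho$ of $z$. Let $\mathcal N_\delta$ be the closed $\delta$-neighborhood of $\mathcal Z$.

We need two consequences of A1. Let $z\in\mathcal Z$ be non-pure, and let $x$ be a nearby point of its face. The gradient $\nabla\Phi$ along the face is $L$-Lipschitz for some $L$, vanishes at $z$, and satisfies $\|\nabla\Phi(x)\|^2\ge cD(x)$. Hence $x'=x+\nabla\Phi(x)/L$ satisfies $\|x'-x\|\le\|x-z\|$ and $\Phi(x')\ge\Phi(x)+c\|x-z\|^q$. If $z\in\mathcal S$, this gives
$$V_z(x)\ge c\|x-z\|^q\quad\text{for $x$ near $z$ in its face.}\tag{5}$$
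If $z\notin\mathcal S$, then $\Phi$ has a maximizer $x\neq z$ on the closed $\rho$-ball about $z$ in the face. This point is not critical, so $\|x-z\|=\rho$. Therefore the face contains a point $x'$ with
$$\|x'-z\|\le2\rho,\qquad\Phi(x')\ge\Phi(z)+c\rho^q.\tag{6}$$

In the proofs, a *step* is one activation, and $X_t$ is the type after $t$ steps. A *flip* is a step in which a player changes action. Any possible flip has probability at least $n^{-3}$. So any possible sequence of $O(\rho n)$ consecutive flips has probability at least $e^{-O(n/\ln n)}=e^{-o(n)}$.

The waiting times between steps are independent exponentials with mean of order $1/n$, independent of the sequence of configurations. Hence any $j\ge1$ steps selected by that sequence occupy a time between $j/n^2$ and $j$ w.h.p. Also, the number of steps before time $e^{bn}$ is w.h.p. between two deterministic numbers of the form $e^{bn+o(n)}$. It therefore suffices to count steps.

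The first lemma says that the potential rises until the type is close to a critical point.

**Lemma 1.** Assume A1–A3. Let $\delta$ be a fixed positive power of $\rho$, and start from any configuration.

(a) W.h.p. the type enters $\mathcal N_\delta$ within $n^2$ steps, and up to that step the potential stays above $\Phi(X_0)-\delta$.

(b) Fix $0<\beta<\beta_-$ and put $F=e^{-\beta n\Phi}$. For every stopping time $T$ with finite mean,
$$\mathbb EF(X_T)+\frac1n\mathbb E\sum_{t<T}F(X_t)\le F(X_0)+\mathbb E\sum_{t<T}F(X_t)\mathbf 1\{X_t\in\mathcal N_\delta\}.\tag{7}$$

The second lemma says that short displacements can be forced.

**Lemma 2.** Assume A3, and start from any configuration of type $x$.

(a) If $B$ meets $\operatorname{supp}x$, the actions outside $B$ can be eliminated by $n\sum_{i\notin B}x_i$ flips.

(b) Suppose $x'$ has the same support $B$ as $x$, and $\|x-x'\|<\min_{i\in B}x'_i$. Then at most $Cn\|x-x'\|$ flips bring the type within $C/n$ of $x'$ without changing its support.

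(c) If $x_i\le\eta\le1/2$, action $i$ disappears within $2n^2$ steps with probability at least $e^{-C\eta n-o(n)}$, where $C$ does not depend on $\eta$.

The third lemma is the main new ingredient. It says that the network cannot shield any point of a well.

**Lemma 3.** Assume A1–A3. Fix a non-pure $z\in\mathcal S$, a point $x^\circ\in\mathcal U(z)$, and $\varepsilon>0$. From any configuration settled at $z$, the type comes within $C/n$ of $x^\circ$ in at most $n^2$ steps with probability at least $e^{-n(\beta_+V_z(x^\circ)+\varepsilon)}$.

Let $\tau$ be the absorption time, that is, the first time at which $X(t)$ is pure. For $G\subseteq\mathcal X$, put
$$T_G(t):=\frac1t\int_0^t\mathbf 1\{X(s)\in G\}\,ds .$$

**Theorem 1.** Assume A1–A3 and fix $\varepsilon>0$.

i) From any configuration, w.h.p. the process settles at some $z\in\mathcal S$, possibly pure, by time $e^{\varepsilon n}$. If $X(0)$ lies in a fixed compact subset of a well $\mathcal U(z)$, then w.h.p. it settles at $z$ without leaving the well.

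Now suppose that the process starts settled at a non-pure $z\in\mathcal S$. Fix $0<b<\beta_-\Delta(z)$ and a relatively open subset $G$ of the face of $z$ that meets $\mathcal U(z)$. Put $I:=\inf_{G\cap\mathcal U(z)}V_z$. Then w.h.p.:

ii) the type stays in $\mathcal U(z)$ up to time $e^{bn}$, so $\tau>e^{bn}$;

iii) $T_G(e^{bn})\le e^{-n(\beta_-I-\varepsilon)}$, and $G$ is not visited by time $e^{bn}$ if $b<\beta_-I$;

iv) $T_G(e^{bn})\ge e^{-n(\beta_+I+\varepsilon)}$ if $b>\beta_+I$.

*Proof.* i) Put $\delta=\rho^{q+1}$ and consider the following round. By Lemma 1(a), with probability at least $1/2$ the type comes within $\delta$ of some $z\in\mathcal Z$ with $\Phi(z)\ge\Phi(X_0)-C\delta$, in at most $n^2$ steps. Eliminate the actions outside $\operatorname{supp}z$ by Lemma 2(a). The type is then within $C\delta$ of $z$, so the process is settled if $z\in\mathcal S$. Otherwise, use Lemma 2(b) to move within $C/n$ of the point $x'$ in (6), and begin a new round.

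The critical point of the next round has potential at least $\Phi(z)+c\rho^q-C\delta>\Phi(z)$. So there are at most $|\mathcal Z|$ rounds, each forcing $O(\rho n)$ flips. From every configuration, the process thus settles within $Cn^2$ steps with probability at least $e^{-o(n)}$. By the Markov property, the expected number of steps until it settles is at most $e^{o(n)}$.

A compact subset of $\mathcal U(z)$ lies in some $\mathcal U_h$ with $h<\Delta(z)$. Fix $h<h'<\Delta(z)$. Leaving $\mathcal U_{h'}$ requires $V_z\ge h'-C/n$. By Lemma 1(a) with $\delta=\rho$, w.h.p. the type enters $\mathcal N_\rho$ within $n^2$ steps and before leaving $\mathcal U_{h'}$. It is then settled at $z$.

ii) and iii) Choose $\beta<\beta_-$ and $h<\Delta(z)$ with $b<\beta h$. Let $T$ be the minimum of the exit step from $\mathcal U_h$ and a deterministic horizon $e^{bn+o(n)}$. Apply (7) with $\delta=\rho$, rescaling $F$ to $e^{\beta nV_z}$. Since $F\le e^{o(n)}$ on $\mathcal U_h\cap\mathcal N_\rho$, the right side is at most $e^{bn+o(n)}$.

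The exit probability is therefore at most $e^{(b-\beta h)n+o(n)}$, which proves ii). The expected number of visits to $G$ before $T$ is at most $e^{(b-\beta I)n+o(n)}$. Markov's inequality, with $\beta$ close to $\beta_-$, proves iii).

iv) We may assume $\varepsilon<b-\beta_+I$. Choose $x^\circ\in G\cap\mathcal U(z)$ with $V_z(x^\circ)$ sufficiently close to $I$. By the proof of i) and Lemma 3, from any configuration with type in $\mathcal U_h$, the set $G$ is visited within $2n^2$ steps with probability at least $e^{-n(\beta_+I+\varepsilon/2)}$.

Split the horizon into blocks of $3n^2$ steps. The number of blocks that contain a visit or start outside $\mathcal U_h$ dominates a binomial variable with mean $e^{n(b-\beta_+I-\varepsilon/2)+o(n)}\to\infty$. By the proof of ii), w.h.p. no block starts outside $\mathcal U_h$. Concentration of the binomial gives iv). ∎

Taking $G=\{x:\|x-z\|>\gamma\}$ with $\gamma$ small gives conclusions of the form stated in [2], now on networks and with explicit constants. Suppose $\beta_-=\beta_+=\beta$ and $I>0$, and let $\tau_G$ be the hitting time of $G$. Then, in probability,
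$$\frac1n\ln\tau_G\to\beta I,\qquad \frac1n\ln T_G(e^{bn})\to-\beta I\quad\text{for }\beta I<b<\beta\Delta(z).$$

For strictly concave potentials we can follow the process until absorption. Let $\tau_1$ be the first time at which an initially used action disappears.

**Theorem 2.** Assume A1–A3, let $\Phi$ be strictly concave, and fix $\varepsilon>0$. Let $X(0)$ lie in a fixed compact subset of the well of a non-pure $z_0\in\mathcal S$. Then w.h.p.:

i) $\beta_-\Delta(z_0)-\varepsilon\le\frac1n\ln\tau_1\le\beta_+\Delta(z_0)+\varepsilon$;

ii) if $\beta_-=\beta_+=\beta$, the distinct points at which the process settles form a sequence $z_0,z_1,\dots,z_\ell$ in which each point is a successor of the previous one and $z_\ell$ is pure, and
$$\Big|\frac1n\ln\tau-\beta\max_{0\le l<\ell}\big(\Phi(z_l)-\Phi(z_{l+1})\big)\Big|\le\varepsilon .$$

*Proof.* Write $z=z_0$ and $\Delta=\Delta(z)$, and restrict the game to the face of $z$. By Theorem 1 i), we may start settled at $z$.

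i) The lower bound is Theorem 1 ii). For the upper bound, fix a small $\eta>0$ and a successor $z'$. By concavity, $x^\circ=(1-\eta/2)z'+(\eta/2)z$ lies in the well. It has a coordinate at most $\eta/2$.

From any configuration, w.h.p. the type enters $\mathcal N_\rho$ within $n^2$ steps. Then either some coordinate is at most $\rho$, or the process is settled at $z$. In the second case apply Lemma 3 with target $x^\circ$. In both cases finish with Lemma 2(c). For $\eta$ small enough, an action is absent after $4n^2$ steps with probability at least $e^{-n(\beta_+\Delta+\varepsilon/3)}$. The expected number of steps until an action disappears is thus at most $e^{n(\beta_+\Delta+\varepsilon/2)}$, and Markov's inequality applies.

ii) Let $\sigma$ be the first step at which the process is settled at a point other than $z$. By the last estimate and the proof of Theorem 1 i), $\mathbb E\sigma\le e^{n(\beta\Delta+\varepsilon')}$ for every fixed $\varepsilon'>0$.

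Whenever the type is within $\rho$ of a critical point other than $z$, Lemma 2(a),(b) settles it there within $n$ steps with probability at least $e^{-o(n)}$. So the expected number of such steps before $\sigma$ is at most $e^{o(n)}$.

Choose $\eta>0$ so that no critical point has $V_z\in(\Delta,\Delta+2\eta]$. Let $T$ be the minimum of $\sigma$ and the first step with $V_z\ge\Delta+\eta$. Before $T$, the type can be within $\rho$ of a critical point only if that point is $z$ or a successor of $z$. For $0<\beta'<\beta$, inequality (7) therefore gives
$$\mathbb P\big[V_z(X_T)\ge\Delta+\eta\big]\le e^{-\beta'n(\Delta+\eta)+o(n)}\big(e^{n(\beta\Delta+\varepsilon')}+e^{\beta'n\Delta}\big).$$
This tends to zero when $\beta'$ is close to $\beta$ and $\varepsilon'$ is small.

So w.h.p. the process next settles at a successor of $z$. This requires the loss of an action, so by i) and the bound on $\mathbb E\sigma$ it takes time $e^{n(\beta\Delta+o(1))}$. Apply the strong Markov property at most $m-1$ times and add the durations. ∎

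## V. Examples

**Example 4 (Linear congestion).** Let $r_i=-x_i/\nu_i$ with capacities $\nu_1>\dots>\nu_m>0$, and use the Fermi rule. The maximum of $\Phi=-\sum_ix_i^2/(2\nu_i)$ on $\mathcal X_B$ is $-1/(2\sum_{i\in B}\nu_i)$.

Start near the fully supported equilibrium, on any network satisfying A3. By Theorem 2, w.h.p. the resources are abandoned in the order $m,m-1,\dots,2$. With $s_j=\nu_1+\dots+\nu_j$, exactly $j\ge2$ resources are in use for a time
$$\exp\Big\{n\Big(\frac{\beta\nu_j}{2s_{j-1}s_j}+o(1)\Big)\Big\}.$$

**Example 5 (A3 cannot be dropped).** On the star with uniform choice of neighbor, both $\kappa$ and $\alpha$ are of order $n$. The center stays inactive for a time $A\ln n$ with probability $n^{-\lambda A}$. For a large constant $A$, all leaves copy it during such a period with probability at least $1/2$. Hence $\mathbb E\tau$ is at most polynomial in $n$, for every game.

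**Example 6 (Why the ESS must be restricted).** Take the complete graph and three actions. With $\zeta=x_1-x_2$, let
$$\Phi=\tfrac14\zeta^4+x_3(3\zeta^4-1),\qquad r_1=-r_2=\zeta^3(1+12x_3),\qquad r_3=3\zeta^4-1.$$
Let $f_{ij}=(r_j+14)/28$, $\lambda=28$, and $X(0)=(\frac13,\frac13,\frac13)$, with $n$ a multiple of three. There is no interior critical point, and there are finitely many on each edge. No pure type is a Nash equilibrium. So the hypotheses of [2, Thm. 1] hold.

The drift of $x_i$ is $x_i(r_i-x\cdot r)$. While $|\zeta|,x_3\le1/2$, the drift of $x_3$ is at most $-x_3/4$, and that of $\zeta$ has modulus at most $C|\zeta|(\zeta^2+x_3)$. By Doob's inequality, w.h.p. the martingale parts of both have modulus at most $n^{-2/5}$ up to time $t_n=\ln^2n$.

Stop when $|\zeta|>n^{-1/3}$ or $x_3>1/2$. On the above event, up to the stopping time and up to $t_n$,
$$x_3(t)+\tfrac14\int_0^tx_3(s)\,ds\le\tfrac13+n^{-2/5}.$$
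Gronwall's inequality then gives $|\zeta|\le Cn^{-2/5}$. So w.h.p. no stop occurs by $t_n$.

The stopped process $e^{t/4}x_3(t)$ is a supermartingale. Hence action 3 survives to time $t_n$ with probability at most $ne^{-t_n/4}+o(1)$. On the remaining edge $\Phi=\zeta^4/4$, whose restricted ESS are pure. Theorem 1 i) now gives $\tau\le e^{\varepsilon n}$ w.h.p. for every $\varepsilon>0$, contrary to part i) of [2, Thm. 1].

## VI. Conclusion

Under A1–A3, the potential controls the fluctuations of stochastic imitation inside each well. When $\beta_-=\beta_+$, it determines their exponential rates exactly, whatever the network. For strictly concave potentials it then also determines the absorption exponent, up to ties between successors.

Three questions remain open here. The first concerns networks outside A3, such as cycles and graphs with strongly heterogeneous degrees. The second is the absorption exponent for general non-concave potentials. The third is the exact exponent for rules outside Remark 2. We have also made no attempt to optimize the subexponential bound on the transient.

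## Appendix

### A. Proof of Lemma 1

For a configuration $y$, let $S_i$ be the set of players using action $i$, and put
$$\Lambda_\beta(y):=\sum_{i\ne j}W(S_i,S_j)f_{ij}\,(e^{-\beta g_{ij}}-1).$$
We claim that
$$\Lambda_\beta\le-c\kappa D+C\alpha\quad\text{if }0<\beta<\beta_-,\qquad \Lambda_\beta\ge-C\alpha\quad\text{if }\beta>\beta_+.\tag{8}$$

Fix a pair of actions, named so that $g=g_{ij}\ge0$. Write $W(S_i,S_j)=s+d$ and $W(S_j,S_i)=s-d$, where $s=\bar W(S_i,S_j)$. By (4), $d^2\le\alpha s$. The pair contributes
$$s\,f_{ji}\,(e^{\beta g}-1)\Big(1-\frac{f_{ij}}{f_{ji}}e^{-\beta g}\Big)+O(|d|g).$$
By A2, the first term is at most $-csg^2$ if $\beta<\beta_-$, and at least $csg^2$ if $\beta>\beta_+$. The second has modulus at most $\frac c2sg^2+C\alpha$.

It remains to show that
$$\sum_{i<j}\bar W(S_i,S_j)g_{ij}^2\ge c\kappa D.$$
Suppose $x_ix_j>0$ and $r_i<r_j$. Some open subinterval of $(r_i,r_j)$ of length $g_{ij}/m$ contains no reward. Split the players according to the side of this interval on which their reward lies. By (3), the pairs of actions across this cut contribute at least $\kappa x_ix_jg_{ij}^2/m^2$ to the sum. Averaging over pairs $i,j$ proves the inequality, and hence (8).

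A flip from $i$ to $j$ has probability $W(S_i,S_j)f_{ij}/n$ and changes $n\Phi$ by $g_{ij}+O(1/n)$. So, for $0<\beta<\beta_-$,
$$\mathbb E\big[F(X_{t+1})\mid\text{past}\big]\le\Big(1-\frac{c\kappa D(X_t)-C\alpha}{n}\Big)F(X_t).\tag{9}$$
The factor in (9) is always at most $1+C\alpha/n\le2-1/n$. Outside $\mathcal N_\delta$, A1 and A3 make it at most $1-c\kappa\delta^q/n\le1-1/n$. Summing over $t<T$ proves (b).

Since $\max F/\min F\le e^{Cn}$, inequality (9) also gives
$$\mathbb P[X_t\notin\mathcal N_\delta\text{ for all }t\le N]\le\exp(Cn-c\kappa\delta^qN/n).\tag{10}$$
This tends to zero for $N=n^2$. Stopped on entering $\mathcal N_\delta$, the process $F(X_t)$ is a supermartingale. So the potential drops by $\delta$ up to that step with probability at most $e^{-\beta n\delta}$. This proves (a). ∎

We record one more consequence of (9). The process $(1+C\alpha/n)^{-t}F(X_t)$ is a supermartingale. The maximal inequality and a union bound over $s$ give
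$$\mathbb P\big[\exists\,s<t\le N:\ \Phi(X_t)\le\Phi(X_s)-\delta\big]\le N\exp(-\beta n\delta+C\alpha N/n).\tag{11}$$

### B. Proof of Lemma 2

(a) The network is connected because $\kappa>0$. While some action outside $B$ is used, some player using such an action has a neighbor with an action in $B$, and can copy it.

(b) Put $\xi=x-x'$, where $x$ is the current type. A flip from $i$ to $j$ changes $\|\xi\|^2$ by
$$-\frac2n(\xi_i-\xi_j)+\frac2{n^2}.\tag{12}$$
The entries $\xi_i$, $i\in B$, sum to zero. When they are sorted, two consecutive ones therefore differ by at least $\|\xi\|/m^2$. By connectivity, some player whose action is above this gap can copy one whose action is below it.

While $\|\xi\|\ge2m^2/n$, such a flip reduces $\|\xi\|$ by at least $1/(2m^2n)$. No action is lost, since $\|\xi\|<\min_{i\in B}x_i'$ throughout.

(c) If $|S|,|S^c|\ge\rho n$, then $\bar W(S,S^c)\ge\kappa\rho/2\ge4\alpha$ by A3. So (4) gives
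$$\tfrac12\bar W(S,S^c)\le W(S,S^c)\le\tfrac32\bar W(S,S^c).\tag{13}$$
Apply this to $S_i$ and its complement while $\rho\le x_i\le1/2$. At each step, the probability that $x_i$ decreases is at least $1/n$, and at least a constant times the probability that it increases.

So with probability at least $c$, the next change of $x_i$ occurs within $n$ steps and is a decrease. After at most $\eta n$ such events, $x_i<\rho$. Then (a) finishes the elimination with probability at least $e^{-o(n)}$. ∎

### C. Proof of Lemma 3

Restrict the game to the face of $z$, and write $V=V_z$ and $k=m-1$. Let $y$ be the initial configuration. Fix $h<h'<\Delta(z)$ with $x^\circ\in\mathcal U_h$, and fix $\beta>\beta_+$. Define the tilted rule
$$\tilde f_{ij}:=f_{ij}\,e^{-\beta g_{ij}}.$$

We may assume $\tilde f_{ij}\le1/2$. Indeed, multiplying all $f_{ij}$ by a small constant preserves A2 and only inserts idle steps, which cannot make a visit occur sooner. Let $\mathbb Q$ be the law of the chain with rule $\tilde f$. Put
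$$\delta=\rho^{q+1},\qquad N=\Big\lceil\frac{n^2}{\kappa\delta^{q+1}}\Big\rceil,\qquad K=\Big\lceil\frac{\alpha N}{n\rho}\Big\rceil .$$
By A3 and $\kappa\le3n$, we have $N=o(n^2)$, $K=o(N)$, $K\ge c\ln^2n$, and
$$K=o(n\rho^A)\quad\text{for every fixed }A.\tag{14}$$

**Step 1: a family of runs.** Consider the $k$-dimensional cube
$$\mathcal C=\Big\{w:\ \sum_iw_i=1,\ \max_{i<m}|w_i-z_i|\le\rho\Big\}.$$
Divide it into $n^k$ equal cubes, whose vertices we call grid points. On $\partial\mathcal C$ we have $\rho\le\|w-z\|\le m\rho$.

Draw independent *marks* $(u_t,v_t,U_t)$ for $1\le t\le2N$. The pair $(u_t,v_t)$ has law $W_{uv}/n$, and $U_t$ is independent of it and uniform on $[0,1]$.

A *run* is specified by a grid point $w$ and a list $J$ of at most $K$ steps, each labeled "copy" or "do not copy". It starts at $y$. At steps in $J$, the label decides whether $u_t$ copies $v_t$. At any other step, $u_t$ copies $v_t$ exactly when $U_t<p_{ij}$. Here $i,j$ are their actions, $x$ is the current type, $\xi=x-w$, and
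$$p_{ij}=\begin{cases}\frac14\big(\xi_i-\xi_j-\frac{\rho}{16m^2}\big)^+,&t\le N,\\[3pt] \tilde f_{ij}(x),&t>N.\end{cases}$$
The first phase steers the type toward $w$, and the second descends the potential. All runs use the same marks. Their number is $M\le(n+1)^k(4N+1)^K$, so $\ln M=o(n\delta)$ by (14).

**Step 2: all runs behave typically.** Fix $(w,J)$. Initially $\|\xi\|\le C\rho$. In the first phase, (12) shows that each flip outside $J$ reduces $\|\xi\|^2$ by at least $c\rho/n$. Each flip in $J$ changes $\|\xi\|$ by at most $2/n$. By (14), *every run makes at most $C\rho n$ flips in the first phase*. In particular, all frequencies stay bounded away from zero during that phase.

While $\|\xi\|\ge\rho/8$, the sorted entries of $\xi$ have a gap of at least $\rho/(8m^2)$. By (13), applied to the cut at this gap, a step outside $J$ is a flip with conditional probability at least $c\kappa\rho/n$. Since $(N-K)\kappa\rho/n\gg n$, the bound on flips and a Chernoff bound show that $\|\xi\|$ falls below $\rho/8$ by step $N$, except with probability $e^{-n}$. For the rest of the phase it can increase by at most $2K/n$. Thus
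$$\|X_N-w\|\le\rho/4.\tag{15}$$

Under $\mathbb Q$, each decision has probability bounded below. So, given the first phase, the law of the second is at most $C^K$ times $\mathbb Q$.

The rule $\tilde f$ satisfies A2 for the game $-r$, with constants $2\beta-\beta_+$ and $2\beta-\beta_-$. That game has the same $D$ and $\mathcal Z$. Apply (10) and (11) to it. Except with probability $C^Ke^{-cn\delta}$,
$$X_t\in\mathcal N_\delta\text{ for some }t\in[N,2N],\qquad V(X_t)\ge V(X_s)-\delta\ \text{ for }N\le s\le t\le2N.\tag{16}$$
Since $MC^Ke^{-cn\delta}\to0$, w.h.p. (15) and (16) hold for all runs simultaneously.

**Step 3: continuous interpolation.** We claim that w.h.p. there are continuous maps $H_t:\mathcal C\to\mathcal X$, $0\le t\le2N$, with the following property. For each $p\in\mathcal C$, some run $(w,J)$ satisfies
$$\|w-p\|\le C/n,\qquad\|H_t(p)-X_t\|\le C/n\quad\text{for all }t\le2N.\tag{17}$$

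Consider the polyhedral complex $\mathcal K=\mathcal X^{\mathcal V}\times\mathcal C$. Its cells are the products
$$\sigma=\Big(\prod_{u\in\mathcal V}\mathcal X_{B_u}\Big)\times Q,$$
where each $B_u\subseteq\mathcal A$ is nonempty and $Q$ is a cell of the grid. Its vertices are pairs consisting of a configuration and a grid point. The type extends to an affine map on $\mathcal K$.

Let $\mathcal K_d$ be the $d$-skeleton. Call player $u$ *mixed* in $\sigma$ if $|B_u|>1$. A cell of $\mathcal K_k$ has at most $k$ mixed players and at most $2^k$ vertices. Both the type and $w$ vary by at most $C/n$ on it.

Fix a step $t$ with mark $(u,v,U)$. Call the mark *ordinary* for $\sigma$ if $u=v$, or if neither $u$ nor $v$ is mixed and the test $U<p_{ij}$ has the same outcome at all vertices of $\sigma$. The update then maps the vertices of $\sigma$ onto those of a cell of the same dimension. Denote that cell by $\Gamma_t(\sigma)$.

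Otherwise call the mark *special*, and put
$$\Gamma_t(\sigma):=\sigma\cup\bigcup_{j\in B_v}\sigma^j,$$
where $\sigma^j$ is obtained from $\sigma$ by replacing $(B_u,B_v)$ with $(B_u\cup\{j\},\{j\})$. These subcomplexes have three properties.

1. *$\Gamma_t(\sigma)$ is contractible.* In the special case, the cells $\sigma^j$ are pairwise disjoint, and each meets $\sigma$ in a nonempty face. So the union deformation retracts onto $\sigma$.

2. *If $\sigma'$ is a face of $\sigma$, then $\Gamma_t(\sigma')\subseteq\Gamma_t(\sigma)$.* A mark that is ordinary for $\sigma$ is ordinary for $\sigma'$, with the same outcome. If it is special for both, the inclusion follows from the definition. If it is special only for $\sigma$, then $\Gamma_t(\sigma')$ is either $\sigma'$ or a face of some $\sigma^j$.

3. *Every vertex of $\Gamma_t(\sigma)$ comes from a vertex of $\sigma$ by letting $u$ copy $v$ or by doing nothing.* In the ordinary case, this choice agrees with the test. In particular, for $\sigma$ in $\mathcal K_k$, the number of cells of $\Gamma_t(\sigma)$ is bounded in terms of $k$.

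By the first two properties, there is a continuous map $\theta_t:\mathcal K_k\to\mathcal K_k$ with $\theta_t(\sigma)\subseteq\Gamma_t(\sigma)\cap\mathcal K_{\dim\sigma}$ for every cell $\sigma$. This is the carrier construction [17]. Define $\theta_t$ on vertices by the update, and proceed by induction on the dimension $d$. The boundary of a $d$-cell $\sigma$ is already mapped into $\Gamma_t(\sigma)\cap\mathcal K_{d-1}$. The $d$-skeleton of a contractible complex is $(d-1)$-connected, so the map extends over $\sigma$ as required.

Let $H_t(p)$ be the type of the point $\theta_t\circ\dots\circ\theta_1(y,p)$.

To prove (17), call a sequence $\sigma_0,\dots,\sigma_t$ of cells of $\mathcal K_k$ a *history* if $\sigma_0\subseteq\{y\}\times\mathcal C$ and, for each $1\le s\le t$:

- $\sigma_s=\Gamma_s(\sigma_{s-1})$ when mark $s$ is ordinary for $\sigma_{s-1}$;
- $\sigma_s\subseteq\Gamma_s(\sigma_{s-1})$ when it is special.

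We bound the number of special steps in all histories at once. By (4), each column sum $a=W(\mathcal V,\{v\})$ satisfies $(a-1)^2\le2\alpha(a+1)$, so $a\le5\alpha$. Hence, for a given cell of $\mathcal K_k$, a fresh mark involves a mixed player with probability at most $6k\alpha/n$. The thresholds $p_{ij}$ are Lipschitz in $(x,w)$, uniformly in $n$. So for unmixed players, the test disagrees between vertices with probability at most $C/n$. A mark is thus special with probability at most $C\alpha/n$.

Let $Z_t$ be the sum of $2^{\text{number of special steps}}$ over all histories of length $t$. An ordinary step has one continuation, and a special step has boundedly many. Therefore
$$\mathbb EZ_{2N}\le(2n+1)^k(1+C\alpha/n)^{2N}.$$
By the choice of $K$, $2^{-K}\mathbb EZ_{2N}\to0$. So w.h.p. every history has at most $K$ special steps.

On this event, fix $p\in\mathcal C$. Since $\theta_t(\sigma)\subseteq\Gamma_t(\sigma)\cap\mathcal K_k$, the successive images of $(y,p)$ lie in the cells of some history. Choose a vertex of its last cell and trace it backward by property 3. This produces a run, with $J$ the set of special steps, whose state at each step $t$ is a vertex of $\sigma_t$. That run satisfies (17).

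**Step 4: some run reaches the target.** Work on the event of Steps 2 and 3. Take $p\in\partial\mathcal C$ and its run. By (15) and (17),
$$\|H_N(p)-p\|\le\rho/3<\|p-z\|.$$
Linear homotopy to the identity shows that the Brouwer degree $\deg(H_N,\mathcal C,z)$, computed in the affine hull of $\mathcal X$, equals one.

The same run has $\rho/2\le\|X_N-z\|\le C\rho$. By (5) and (16), $V(X_t)\ge c\rho^q$ throughout the second phase. Since $V$ is Lipschitz,
$$\|X_t-z\|\ge c\rho^q>2\delta\qquad(N\le t\le2N).$$
Also $\|H_{t+1}(p)-H_t(p)\|\le C/n$. So the linear homotopies between consecutive maps avoid $z$ on $\partial\mathcal C$, and $\deg(H_{2N},\mathcal C,z)=1$.

The visit to $\mathcal N_\delta$ in (16) must be near a critical point other than $z$. So the run leaves $\mathcal U_{h'}$ during the second phase, and (16) gives $V(X_{2N})\ge h'-2\delta$. It follows that $H_{2N}(\partial\mathcal C)$ misses the connected set $\mathcal U_h$, which contains both $z$ and $x^\circ$. Hence
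$$\deg(H_{2N},\mathcal C,x^\circ)=1.$$
Thus $H_{2N}$ takes the value $x^\circ$. By (17), some run ends within $C/n$ of $x^\circ$.

**Step 5: return to the original dynamics.** The conclusion of Step 4 holds w.h.p. So some fixed pair $(w,J)$ ends within $C/n$ of $x^\circ$ with probability at least $1/(2M)$. Condition on its first phase. We obtain a configuration $y'$, reachable from $y$ by at most $C\rho n$ flips, such that
$$\mathbb Q_{y'}\big[\|X_N-x^\circ\|\le C/n\big]\ge\frac{1}{2MC^K}=e^{-o(n)}.\tag{18}$$

Compare $\mathbb P_{y'}$ with $\mathbb Q_{y'}$ along a path of $N$ steps. A flip from $i$ to $j$ has likelihood ratio $e^{\beta g_{ij}}$. For an idle step, let $\pi$ and $\tilde\pi\le1/2$ be the total flip probabilities under the two laws. By (8), $\tilde\pi-\pi=\Lambda_\beta/n\ge-C\alpha/n$. So the ratio at an idle step is
$$\frac{1-\pi}{1-\tilde\pi}\ge1-\frac{C\alpha}{n}.$$
The sum of $g_{ij}$ over the flips equals $n(\Phi(X_N)-\Phi(X_0))+O(N/n)$. Consequently,
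$$\frac{d\mathbb P_{y'}}{d\mathbb Q_{y'}}\ge\exp\Big\{\beta n\big(\Phi(X_N)-\Phi(X_0)\big)-C\alpha N/n\Big\}.$$

The type of $y'$ is within $C\rho$ of $z$, and $\alpha N/n=o(n)$. So the event in (18) has $\mathbb P_{y'}$-probability at least $e^{-\beta nV(x^\circ)-o(n)}$. The flips leading from $y$ to $y'$ have probability at least $e^{-o(n)}$, and the total number of steps is at most $C\rho n+N\le n^2$. Taking $\beta$ close enough to $\beta_+$ completes the proof. ∎
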